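# On Training Tractable Probabilistic Models under Independence Constraints: Hard on a Fixed Network, Convex with One More Branch

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic sum-product networks, including probabilistic sentential decision diagrams, are trained from complete data by counting. Papantonis and Belle proposed to impose independence and fairness requirements on such models through equations on their parameters. We ask whether training stays tractable once these equations are added. On a fixed network it does not: a single independence between two binary variables makes the problem NP-hard, even to inverse-polynomial accuracy. The difficulty disappears if one small branch may be attached at the root. For any acyclic system of marginal and conditional independence constraints of bounded scope, a convex program yields in polynomial time a network that satisfies every constraint exactly. Its log-likelihood is at least the constrained optimum of the original network, up to any prescribed error. A forest of constraints on $n$ binary variables needs at most $12n$ new edges. Unless P = NP, this guarantee extends neither to arbitrary cyclic systems nor to outputs that must preserve an arbitrary logical theory.

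## 1 Introduction

A generative model often has to meet requirements that its training data violate. Historical loan decisions may depend on a protected attribute, while the decisions in the learnt model must not. Papantonis and Belle [19] translated such requirements into polynomial equations on the parameters of a sum-product network (SPN). They proposed maximizing the likelihood subject to these equations, by Lagrange multipliers or projected gradient methods, and carried the proposal over to probabilistic sentential decision diagrams (PSDDs).

Each step of such a method is efficient, because marginals of an SPN are. This leaves open whether the optimum can be found. For general SPNs, latent variables already make unconstrained training non-convex. Deterministic SPNs and PSDDs have a closed-form unconstrained optimum [14], so for them any difficulty is caused by the constraints.

We show that the answer depends on whether the network must stay exactly as given.

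* On a fixed network, one independence constraint between two binary variables makes training NP-hard (Theorem 3).
* If a branch of linear size may be added, any acyclic system of constraints of bounded scope can be enforced exactly, in polynomial time. The loss of likelihood relative to the original constrained optimum is arbitrarily small (Theorem 5).
* For arbitrary constraint graphs, no efficiently computable enlargement gives this guarantee unless P = NP (Theorem 6).

Sections 2 and 3 cover earlier work and notation, and Section 4 proves these results. Section 5 works through an example and gives a test for global optimality on the original network. Section 6 treats logical constraints, and Section 7 concludes.

## 2 Related work and Context

Several methods incorporate probabilistic constraints into circuits. Choi, Dang and Van den Broeck [6] enforce one independence by placing both variables at the root and factorizing the root weights, which requires designing the circuit around the constraint. Ghandi, Quost and de Campos [9] treat constraints that are linear in the distribution, and refit the leaves by minimizing an upper bound on a divergence. Independence is not linear, and their method merges overlapping constraints into one table, whose size is exponential in the number of variables involved. Karanam et al. [13] give a penalty method for a broad range of constraints, with a convergence guarantee that rests on a concavity hypothesis on the penalty. We know of no earlier hardness result for training under one independence constraint. Nor do we know of a polynomial-time method that enforces many overlapping ones exactly on a given circuit with a global likelihood guarantee.

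In statistics, constraints on margins are studied for explicit contingency tables. Bergsma and Rudas [4] relate acyclicity of the margins to variation independence of parameters. Drton and Richardson [7] fit marginal independence models by block ascent, and Boege, Petrović and Sturmfels [5] compute all critical points for small tables. In our setting the table is exponentially large and is restricted by a circuit.

We borrow several ideas. Zhao, Poupart and Gordon [23] exploited the fact that an SPN is a posynomial in its weights. A geometric program with inequalities like ours arises, for a chain of three variables, in work on information decomposition [16]. Gluing consistent tables along an acyclic hypergraph goes back to Vorob'ev [22]. Mixing in a correction to obtain exact independence appears in [2]. Our first reduction passes through the $2\to4$ norm, whose hardness is due to Barak et al. [3], and uses the Motzkin–Straus theorem in the manner of hardness proofs for tensor norms [11]. Colouring reductions for systems of prescribed probabilities appear in [15].

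## 3 Background

### 3.1 SPNs

Let $X_1,\dots,X_n$ have finite ranges of size at least two, and let $\mathcal X$ be the set of joint assignments. For a function $F\ge0$ on $\mathcal X$ and $B\subseteq[n]$, we write $F(\mathbf x_B)$ for the sum of $F$ over all completions of $\mathbf x_B$. Logarithms are natural.

An SPN $\mathcal S$ [21] is a rooted acyclic graph of indicator leaves, product nodes and weighted sum nodes. The children of a product involve disjoint sets of variables, and the children of a sum involve the same variables. Its size $|\mathcal S|$ is its number of edges. Weights $\mathbf w\ge0$ determine a function $\mathcal S_{\mathbf w}$ of total mass $Z$ and, if $Z>0$, a distribution $P_{\mathbf w}=\mathcal S_{\mathbf w}/Z$. Every such distribution is also obtained from *normalized* weights, which add up to one at each sum node and give $Z=1$ [20].

The *support* of $\mathcal S$ is the set of assignments where it is positive when all weights equal one. The SPN is *deterministic* if, with these weights, no assignment makes two children of a sum node positive. Each assignment $\mathbf x$ in the support then *uses* a unique set of sum edges, found by descending from the root. The value $\mathcal S_{\mathbf w}(\mathbf x)$ is the product of their weights.

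### 3.2 Constraints

The following format covers marginal and conditional independence together.

**Definition 1.** A *constraint system* consists of a directed acyclic graph on $[n]$ and a family of *scopes* $B_1,\dots,B_k\subseteq[n]$. The scopes cover $[n]$, none contains another, and each contains the parents of its members. A distribution $P$ *satisfies* the system if there are conditional probability tables $\pi_i$ such that, for every scope $B$,
$$P(\mathbf x_B)=\pi_B(\mathbf x_B):=\prod_{i\in B}\pi_i(x_i\mid \mathbf x_{pa(i)}).$$
The system is *acyclic* if the scopes are ordered so that, for each $j\ge2$, the set $T_j=B_j\cap(B_1\cup\dots\cup B_{j-1})$ lies in some $B_{p(j)}$ with $p(j)<j$.

The tables $\pi_i$ are unknowns. We write $D$ for the largest number of assignments to a scope. Unconstrained variables form singleton scopes.

If the graph has no edges, the scope $\{i,j\}$ says that $X_i$ and $X_j$ are independent. This is the constraint of Theorems 1 and 3 in the order they appear in [19]. A family of such pairs has an acyclic order exactly when it forms a forest.

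The conditional constraints $\Pr(Y_l\mid A,\mathbf Z)=\Pr(Y_l\mid\mathbf Z)$, for any number of outcomes $Y_l$, also form an acyclic system. Take a complete graph on $\mathbf Z$, make $\mathbf Z$ the parent set of $A$ and of each $Y_l$, and use the scopes $\mathbf Z\cup\{A,Y_l\}$.

### 3.3 Optimization

The input is a deterministic SPN $\mathcal S$, a constraint system, and a list of $N$ complete samples $\mathbf x^{(1)},\dots,\mathbf x^{(N)}$ from the support of $\mathcal S$. For any $F\ge0$, put $L(F)=\frac1N\sum_i\log F(\mathbf x^{(i)})$. If $f_e$ is the fraction of samples that use edge $e$, then
$$L(\mathcal S_{\mathbf w})=\sum_{e:\,f_e>0}f_e\log w_e. \tag{1}$$
Let $L^*$ be the unconstrained maximum of $L(P_{\mathbf w})$. The training problem of [19] has the value
$$\mathrm{OPT}=\sup\{L(P_{\mathbf w}) : P_{\mathbf w}\text{ satisfies the constraints}\}.$$

We use three standard results.

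* **Motzkin–Straus [17].** If a graph has edge set $E$ and clique number $\omega$, the maximum of $\sum_{\{i,l\}\in E}t_it_l$ over probability vectors $t$ is $\frac12(1-1/\omega)$.
* **Four-wise independence [1, 12].** In time polynomial in $r$, one can list vectors in $\{\pm1\}^r$ such that any four coordinates of a uniformly chosen entry are independent and uniform.
* **Ellipsoid method [10].** Suppose a convex Lipschitz function on a box can be evaluated to any accuracy in polynomial time. Then it can be minimized to within $\varepsilon$ in time polynomial in the dimension, $\log(1/\varepsilon)$, and the encoding lengths of the box and the Lipschitz constant.

## 4 Main Results

We begin with the problem as originally posed, then allow the network to grow, and finally show what growth cannot achieve.

### 4.1 A single independence constraint

Let $\mathcal T$ be a deterministic SPN whose variables include $A,Y\in\{\pm1\}$. Choose an assignment $\mathbf x^*$ outside its support with $(A,Y)=(1,-1)$. Let $\mathcal S$ be the weighted sum of $\mathcal T$ and the indicator of $\mathbf x^*$. This network is deterministic, and with positive weights it represents
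$$P=\frac{Q+c\,\mathbb 1_{\mathbf x^*}}{1+c},$$
where $Q$ is a distribution of $\mathcal T$ and $c>0$.

Write $q_{++},q_{+-},q_{-+},q_{--}$ for the table of $(A,Y)$ under $Q$. It will be positive in both uses below. Independence under $P$ means $q_{++}q_{--}=(q_{+-}+c)\,q_{-+}$, that is,
$$c=\frac{\operatorname{Cov}_Q(A,Y)}{4q_{-+}}. \tag{2}$$
So the network can give mass to $\mathbf x^*$ only by creating positive correlation inside $\mathcal T$. This already obstructs local search.

**Proposition 2.** *For each $m\ge1$ there is a deterministic SPN of size $O(m)$ whose positive normalized weights satisfying one independence constraint form $2^{m-1}$ connected components. If the sample uses every sum edge, each component contains a constrained local maximum of the likelihood.*

**Proof:** Let $\mathcal T$ be the Markov chain $A=Z_0,Z_1,\dots,Z_m=Y$ on $\{\pm1\}$, multiplied by an indicator of one more variable that separates it from $\mathbf x^*$. Put $\alpha_i^{\pm}=\Pr(Z_i=1\mid Z_{i-1}=\pm1)$. By multiplicativity of determinants, the covariance in (2) has the sign of $\prod_i(\alpha_i^+-\alpha_i^-)$. The feasible set is therefore the graph of a continuous function over the region where this product is positive. That region is a disjoint union of $2^{m-1}$ open convex sets. By (1), the likelihood tends to $-\infty$ whenever a weight tends to zero, so it attains a maximum on each component. ∎

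Many local maxima do not by themselves imply hardness. For that, we arrange for the covariance in $\mathcal T$ to vanish to second order at the data. Finding the cheapest way to create correlation then amounts to maximizing a trilinear form.

**Theorem 3.** *Unless P = NP, no algorithm computes $\mathrm{OPT}$ to within $\varepsilon$ in time polynomial in $|\mathcal S|$, $N$ and $1/\varepsilon$. This holds even if the only constraint is the independence of two binary variables.*

Since likelihoods are easy to evaluate, the same holds for finding feasible weights within $\varepsilon$ of the optimum.

**Proof:** Let $G=([r],E)$ be a graph with clique number $\omega$. We show that an approximation of $\mathrm{OPT}$ determines $\omega$. Throughout, $O(\cdot)$ hides factors polynomial in $r$, and "small" means below a suitable inverse polynomial in $r$.

*Step 1: a trilinear form.* Form a list of subsets of $[r]$ containing $[r]$ itself $r$ times, each edge once, and each singleton $\{i\}$ exactly $2r-\deg(i)$ times. Let $h$ be its length. For each set in this list and each vector in a four-wise independent family, zero out the coordinates outside the set. Call the resulting vectors $\mathbf b_1,\dots,\mathbf b_m\in\{0,\pm1\}^r$.

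Each vertex lies in $3r$ sets of the list. Each pair lies in $r+1$ sets if it is an edge, and in $r$ sets otherwise. Hence, for a unit vector $\mathbf a$,
$$\frac1m\sum_j\langle\mathbf b_j,\mathbf a\rangle^4=\frac1h\Big(3r\sum_ia_i^4+6r\sum_{i<l}a_i^2a_l^2+6\sum_{\{i,l\}\in E}a_i^2a_l^2\Big)=\frac1h\Big(3r+6\sum_{\{i,l\}\in E}a_i^2a_l^2\Big).$$
By Motzkin–Straus, the maximum is $\nu^2$, where $\nu=\sqrt{\frac3h(r+1-1/\omega)}$. Different values of $\omega\in[r]$ give values of $\log\nu$ at least $1/(2r^2(r+1))$ apart.

For $\mathbf a,\mathbf y\in\mathbb R^r$ and $\mathbf g\in\mathbb R^m$, define
$$\Theta(\mathbf a,\mathbf g,\mathbf y)=\frac1{\sqrt m}\sum_jg_j\langle\mathbf b_j,\mathbf a\rangle\langle\mathbf b_j,\mathbf y\rangle .$$
Two applications of Cauchy–Schwarz give
$$\Theta(\mathbf a,\mathbf g,\mathbf y)\le\nu\,\|\mathbf a\|\,\|\mathbf g\|\,\|\mathbf y\|. \tag{3}$$
Equality holds when $\mathbf a=\mathbf y$ is a multiple of a maximizer above and $\mathbf g$ is a positive multiple of $(\langle\mathbf b_j,\mathbf a\rangle^2)_j$.

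*Step 2: the network and the data.* The variables are $J\in\{0,\dots,m\}$, $\Sigma,\Sigma',A,Y\in\{\pm1\}$ and $U,V\in[r]\times\{\pm1\}$. Let $\mathcal T$ represent the distributions on $J\ge1$ of the form
$$Q=q(J)\,q(\Sigma,\Sigma'\mid J)\;q(U\mid J,\Sigma)\,q(A\mid U)\;q(V\mid J,\Sigma')\,q(Y\mid V).$$
It has one sum node for each row of each table, and it is deterministic and of polynomial size. Form $\mathcal S$ as above, with $J=0$ in $\mathbf x^*$.

Let $Q_0$ have all tables uniform, except that
$$q_0\big(U=(i,\sigma)\mid j,s\big)=q_0\big(V=(i,\sigma)\mid j,s\big)=\frac{1+s\sigma b_{ji}/2}{2r}.$$
All probabilities under $Q_0$ are multiples of $1/(256mr^2)$. Let $N_0$ be a multiple of $256mr^2$ for which $\eta=1/N_0$ is small. The data are $N_0$ samples with empirical distribution $Q_0$, together with one copy of $\mathbf x^*$.

A model with finite likelihood has positive tables and $c>0$. Let $K=\mathrm{KL}(Q_0\|Q)$, and let $H(Q_0)$ be the entropy of $Q_0$. Then
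$$F:=(1+\eta)L(P)+H(Q_0)=-K+\eta\log c-(1+\eta)\log(1+c). \tag{4}$$
It suffices to estimate the supremum of $F$ subject to (2).

*Step 3: the cost of correlation.* Let $\delta$ be the largest difference between corresponding table entries of $Q$ and $Q_0$. By the chain rule, $K$ is the sum of the divergences of the rows, weighted by their probabilities under $Q_0$. These probabilities are at least inverse polynomial, so Pinsker's inequality gives $\delta=O(\sqrt K)$.

Put $\alpha(u)=\mathbb E_Q[A\mid U=u]$ and $\beta(v)=\mathbb E_Q[Y\mid V=v]$, and define
$$a_i=\frac{\alpha(i,1)-\alpha(i,-1)}{2\sqrt r},\qquad y_i=\frac{\beta(i,1)-\beta(i,-1)}{2\sqrt r},\qquad g_j=\frac{\mathbb E_Q[\Sigma\Sigma'\mid J=j]}{\sqrt m}.$$
All of these are $O(\delta)$. The divergence from a fair sign to a sign of mean $\mu$ is $-\frac12\log(1-\mu^2)\ge\mu^2/2$. Apply this to the rows for $A$ and $Y$ and, by data processing, to the product $\Sigma\Sigma'$. Since $U$, $V$ and $J$ are each uniform under $Q_0$, we obtain
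$$K\ge\tfrac12\big(\|\mathbf a\|^2+\|\mathbf g\|^2+\|\mathbf y\|^2\big). \tag{5}$$

Let $\bar\alpha$ and $\bar\beta$ be the unweighted averages of $\alpha$ and $\beta$. Replacing the tables of $U$ and $V$ by those of $Q_0$ gives
$$\mathbb E_Q[A-\bar\alpha\mid J=j,\Sigma=s]=\frac{s\langle\mathbf b_j,\mathbf a\rangle}{2\sqrt r}+e(j,s),$$
$$\mathbb E_Q[Y-\bar\beta\mid J=j,\Sigma'=t]=\frac{t\langle\mathbf b_j,\mathbf y\rangle}{2\sqrt r}+e'(j,t),$$
with $e,e'=O(\delta^2)$.

The variables $A$ and $Y$ are independent given $(J,\Sigma,\Sigma')$. So $\mathbb E_Q[(A-\bar\alpha)(Y-\bar\beta)]$ is the expectation of the product of the two right-hand sides. Both $\mathbb E_Q[\Sigma\mid J,\Sigma']$ and $\mathbb E_Q[\Sigma'\mid J,\Sigma]$ are $O(\delta)$. As $e'$ does not depend on $s$, and $e$ does not depend on $t$, each cross term has expectation $O(\delta^4)$. So does $ee'$.

For the same reason, $\mathbb E_Q[A-\bar\alpha]$ and $\mathbb E_Q[Y-\bar\beta]$ are $O(\delta^2)$. Using $q(j)=1/m+O(\delta)$, we conclude that
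$$\operatorname{Cov}_Q(A,Y)=\frac{\Theta(\mathbf a,\mathbf g,\mathbf y)}{4r}+O(\delta^4).$$
Moreover $4q_{-+}=1+O(\delta)$. When $K$ is small, (2) therefore gives
$$c=\frac{\Theta(\mathbf a,\mathbf g,\mathbf y)}{4r}+O(K^2). \tag{6}$$
Put $\kappa=\nu/(4r)$, and note that $\kappa$ and $1/\kappa$ are both $O(1)$. Combining (3), (5), (6) and the AM–GM inequality yields
$$c\le\kappa\,(2K/3)^{3/2}\big(1+O(\sqrt K)\big). \tag{7}$$

*Step 4: the optimum.* Let $F_0=\eta\big(\log\kappa+\frac32\log\eta-\frac32\big)$.

For a lower bound, take vectors of length $\sqrt\eta$ with equality in (3). Set $\alpha(i,\sigma)=\beta(i,\sigma)=\sigma\sqrt r\,a_i$ and $q(s,t\mid j)=(1+st\sqrt m\,g_j)/4$, and keep the other tables of $Q_0$. Then $K=\frac32\eta+O(\eta^2)$. By (6), the value prescribed by (2) is $c=\kappa\eta^{3/2}+O(\eta^2)>0$. This model is feasible and has $F=F_0+O(\eta^{3/2})$.

For an upper bound, consider any feasible model that is at least as good. By (4), $K\le-F=O(\eta\log(1/\eta))$, so $K$ is small and $\sqrt K=O(\eta^{1/3})$. By (4) and (7),
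$$F\le-K+\tfrac32\eta\log(2K/3)+\eta\log\kappa+O(\eta^{4/3})\le F_0+O(\eta^{4/3}),$$
because the sum of the first two terms is largest at $K=3\eta/2$.

Thus
$$\frac{\sup F}{\eta}=\log\nu-\log(4r)+\tfrac32\log\eta-\tfrac32+O(\eta^{1/3}).$$
Take $N_0$ to be a sufficiently large polynomial in $r$. An approximation of $\mathrm{OPT}$ to within $\eta^2$ then determines $\omega$. ∎

### 4.2 Acyclic constraints

The constraints require each marginal of the network to *equal* a product of table entries. Suppose that we only require it to be *at most* that product. This condition is convex in the logarithms of the weights. The mass that is then missing can be supplied by a separate branch, which we call the *remainder*. The next lemma is the classical gluing construction [22], written as a circuit.

**Lemma 4.** *Consider an acyclic system. Let $\rho_j\ge0$ be tables on the scopes $B_j$ such that $\rho_j$ and $\rho_{p(j)}$ have the same marginal on $T_j$ for all $j\ge2$. Then there is a deterministic SPN with at most $(3n-1)D$ edges that computes a function $R\ge0$ with $R(\mathbf x_{B_j})=\rho_j(\mathbf x_{B_j})$ for all $j$.*

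**Proof:** Set $T_1=\emptyset$ and
$$R(\mathbf x)=\rho_1(\mathbf x_{B_1})\prod_{j\ge2}\rho_j(\mathbf x_{B_j\setminus T_j}\mid\mathbf x_{T_j}),$$
taking a conditional to be uniform where it is undefined. By induction on $j$, the marginal of $R$ on $B_j$ is $\rho_{p(j)}(\mathbf x_{T_j})\,\rho_j(\mathbf x_{B_j\setminus T_j}\mid\mathbf x_{T_j})=\rho_j(\mathbf x_{B_j})$.

Create a sum node for each pair $(j,\mathbf x_{T_j})$. Its children are product nodes $(j,\mathbf x_{B_j})$, one for each extension of $\mathbf x_{T_j}$, weighted by the $j$-th factor of $R$. Such a product node multiplies the indicators of $\mathbf x_{B_j\setminus T_j}$ and the sum nodes $(l,\mathbf x_{T_l})$ with $p(l)=j$.

The sets $B_j\setminus T_j$ are non-empty and partition $[n]$. Hence this is a deterministic SPN, and $k\le n$. It has at most $kD$ sum edges, $nD$ edges to indicators, and $(k-1)D$ other edges. ∎

We now define the training objective. Set $w_e=\exp\theta_e$ if $f_e>0$, and $w_e=0$ otherwise. Let each row of each table $\pi_i$ be the softmax of a vector of parameters, and collect these parameters in $\zeta$. Put
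$$\gamma=\max_{B,\;\mathbf x_B}\frac{\mathcal S_{\mathbf w}(\mathbf x_B)}{\pi_B(\mathbf x_B)},\qquad\Phi(\theta,\zeta)=\log\gamma-\sum_{e:\,f_e>0}f_e\theta_e, \tag{8}$$
where $B$ ranges over the scopes. This is the usual negative log-likelihood with the partition function replaced by $\gamma$.

**Theorem 5.** *Let $\mathcal S$ be a deterministic SPN and let the constraint system be acyclic.*

1. *The function $\Phi$ is convex.*
2. *For every $(\theta,\zeta)$ there is a remainder $R$ such that $P=\mathcal S_{\mathbf w}/\gamma+R$ is a distribution that satisfies all constraints exactly, and $L(P)\ge-\Phi(\theta,\zeta)$. An SPN with at most $|\mathcal S|+3nD$ edges computes $P$.*
3. *For $0<\varepsilon<1$, such a $P$ with rational weights and*
$$L(P)\ge-\Phi(\theta,\zeta)\ge\mathrm{OPT}-\varepsilon$$
*can be found in time polynomial in $|\mathcal S|$, $n$, $N$, $D$ and $\log(1/\varepsilon)$.*

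**Proof:** (1) Each $\mathcal S_{\mathbf w}(\mathbf x_B)$ is either identically zero or a sum of exponentials of linear forms in $\theta$. Terms of the first kind do not affect the maximum, and those of the second kind have convex logarithms. The negative logarithm of a softmax entry is convex, so $-\log\pi_B(\mathbf x_B)$ is convex in $\zeta$. Hence $\Phi$ is a maximum of convex functions.

(2) For each scope, define
$$\rho_B(\mathbf x_B)=\pi_B(\mathbf x_B)-\mathcal S_{\mathbf w}(\mathbf x_B)/\gamma .$$
These tables are non-negative by the choice of $\gamma$. The set $T_j=B_j\cap B_{p(j)}$ contains the parents of its members. Summing out the other variables, children before parents, shows that $\pi_{B_j}$ and $\pi_{B_{p(j)}}$ both have marginal $\prod_{i\in T_j}\pi_i$ on $T_j$. The subtracted terms also agree on $T_j$, being marginals of one function.

Lemma 4 therefore gives an $R$ with marginals $\rho_B$. Then $P(\mathbf x_B)=\pi_B(\mathbf x_B)$ on every scope, so $P$ has mass one and satisfies the system. Since $P\ge\mathcal S_{\mathbf w}/\gamma$, equation (1) gives $L(P)\ge-\Phi$. Joining the two networks under a new root takes $2\le D$ further edges.

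(3) Let $d$ be the number of parameters and $M=\lceil N\log|\mathcal X|+\log(8nD/\varepsilon)\rceil$. We claim that
$$\min_{[-M,0]^d}\Phi\le-\mathrm{OPT}+\varepsilon/4. \tag{9}$$
Take any feasible normalized weights $\mathbf w'$ with finite likelihood $\ell$, and let $\pi'$ be tables that witness feasibility.

Suppose first that $\ell<-\log|\mathcal X|$. At $(\theta,\zeta)=0$, the tables are uniform and determinism gives $\mathcal S_{\mathbf w}\le1$ pointwise. Hence $\gamma\le|\mathcal X|$ and $\Phi(0)<-\ell$.

Suppose now that $\ell\ge-\log|\mathcal X|$. All terms of (1) are non-positive, and $f_e\ge1/N$ whenever $f_e>0$. So $\theta_e=\log w'_e$ lies in $[-M,0]$ for these edges. Setting the other weights to zero can only decrease marginals, which gives $\mathcal S_{\mathbf w}(\mathbf x_B)\le\pi'_B(\mathbf x_B)$.

Obtain $\pi$ by mixing each row of $\pi'$ with the uniform distribution, giving the latter weight $\tau=\varepsilon/(8n)$. Then $\zeta=\log\pi$ has entries in $[-M,0]$, and $\pi_B\ge(1-\tau)^n\pi'_B$. Thus $\log\gamma\le2n\tau=\varepsilon/4$ and $\Phi\le-\ell+\varepsilon/4$. This proves (9).

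Evaluating $\Phi$ takes at most $nD$ marginal queries to $\mathcal S$. On the box, all non-zero quantities involved have logarithms of polynomial size. Each function in the maximum defining $\Phi$ has all partial derivatives in $[-1,1]$, so $\Phi$ is 1-Lipschitz in the $\ell_1$ norm. The ellipsoid method therefore finds a point within $\varepsilon/4$ of the minimum in polynomial time.

Finally, move each coordinate by at most $\varepsilon/(2d)$ so that its exponential is a rational number of polynomial length. This changes $\Phi$ by at most $\varepsilon/2$. The quantities $\pi$, $\gamma$ and $R$ are then computed in exact rational arithmetic. ∎

For a forest of constraints on binary variables, $D\le4$, so at most $12n$ edges are added. The number of added edges does not grow with the sample, and $\Phi$ depends on the data only through the edge frequencies used in unconstrained training. There is no conflict with Theorem 3, because $L(P)$ may exceed $\mathrm{OPT}$ and so does not reveal its value.

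### 4.3 Cyclic constraints

Acyclicity was used only in Lemma 4. One might hope that a larger remainder, or an entirely different network, would handle all constraint graphs. This is not the case.

**Theorem 6.** *Unless P = NP, no algorithm running in time polynomial in the input size and $1/\varepsilon$ always returns an SPN, of any structure, that satisfies the constraints and has log-likelihood at least $\mathrm{OPT}-\varepsilon$. This holds for three samples and independence constraints between pairs of ternary variables.*

**Proof:** Let $G$ be a graph with a non-empty edge set $E$. Introduce $X_v\in\{1,2,3\}$ for each vertex, and require $X_u$ and $X_v$ to be independent for each edge $uv$. Add an unconstrained variable $X_0\in[9]$. Let $\mathcal S$ be the deterministic SPN for the distributions $q(X_0)\prod_vq(X_v\mid X_0)$. For $i=1,2,3$, the $i$-th sample sets every variable to $i$.

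Suppose that $G$ has a proper 3-colouring. Consider the three constant assignments and the six assignments obtained by permuting the colours. Label them by $X_0=1,\dots,9$, with the constant ones first. On every edge, these nine assignments take each pair of values exactly once. Their uniform mixture is therefore feasible and is represented by $\mathcal S$, so $\mathrm{OPT}\ge-\log9$.

Suppose instead that $G$ is not 3-colourable, and let $P$ be any distribution satisfying the constraints. We show that
$$L(P)\le-\log9-\frac1{10|E|}. \tag{10}$$
Let $s_i$ be the probability that all vertices take the value $i$. Put $s=s_1+s_2+s_3$ and $g=(s_1s_2s_3)^{1/3}$, so that $L(P)\le\log g$. If $g<1/10$, then (10) follows from $\log(10/9)>1/10$. Assume therefore that $g\ge1/10$.

For an edge $uv$, let $t_i=P(X_u=i)P(X_v=i)=P(X_u=X_v=i)\ge s_i$. Applying AM–GM to the six off-diagonal cells gives
$$1-s\ge P(X_u\ne X_v)\ge6(t_1t_2t_3)^{1/3}\ge6g\ge3/5.$$
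Every non-constant assignment has a monochromatic edge. Hence some edge satisfies
$$\sum_i(t_i-s_i)\ge\frac{1-s}{|E|}\ge\frac3{5|E|}.$$
For this edge, $t_1t_2t_3\le3^{-6}$ by AM–GM, and $\log s_i\le\log t_i-(t_i-s_i)$ because $s_i\le t_i\le1$. So $\log g\le-\log9-1/(5|E|)$, which proves (10).

Running the algorithm with $\varepsilon=1/(20|E|)$ and evaluating the likelihood of its output would thus decide 3-colourability, which is NP-complete [8]. ∎

## 5 Applying the framework

Consider the example constraint of [19]: there are three binary variables, and $X_1$ must be independent of $X_2$. Let $\mathcal S$ represent $q(X_3)\,q(X_1\mid X_3)\,q(X_2\mid X_3)$. Let the samples $x_1x_2x_3$ be $000$, $010$, $011$ and $111$. Without the constraint, the network fits them perfectly and $L^*=-\log4$.

In this network,
$$\operatorname{Cov}(X_1,X_2)=\operatorname{Var}(X_3)\prod_{i=1,2}\big(q(X_i=1\mid X_3=1)-q(X_i=1\mid X_3=0)\big).$$
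A feasible model with finite likelihood must therefore make $X_1$ or $X_2$ independent of $X_3$. Either choice costs the corresponding empirical mutual information, so
$$L^*-\mathrm{OPT}=\tfrac34\log\tfrac43\approx0.216.$$

Now apply Theorem 5. With its unused weights at zero, the network can place arbitrary masses $s_{\mathbf x}$ on the four samples. After rescaling to $\gamma=1$, minimizing $\Phi$ means maximizing their product subject to
$$s_{000}\le\pi_1(0)\pi_2(0),\qquad s_{010}+s_{011}\le\pi_1(0)\pi_2(1),\qquad s_{111}\le\pi_1(1)\pi_2(1).$$
The solution has $\pi_1(0)=\pi_2(1)=3/4$, $s_{000}=s_{111}=3/16$ and $s_{010}=s_{011}=9/32$. The remainder puts mass $1/16$ on $(X_1,X_2)=(1,0)$. Independence holds exactly, both variables stay informative about $X_3$, and the loss falls to $\frac12\log\frac{32}{27}\approx0.085$.

If the network cannot be changed, one may still run the Lagrangian method of [19]. Its multipliers can then certify the result, for any constraint graph. Let $E$ be a non-empty set of pairs of $\{0,1\}$-valued variables that are required to be independent. The Lagrangian is
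$$\Lambda(\mathbf w,\lambda)=L(P_{\mathbf w})+\sum_{ij\in E}\lambda_{ij}\operatorname{Cov}_{P_{\mathbf w}}(X_i,X_j).$$

**Proposition 7.** *Let $\mathcal S$ be deterministic. If $(\mathbf w,\lambda)$ is a stationary point of $\Lambda$ with $\mathbf w>0$ and $\sum_{ij}|\lambda_{ij}|\le1$, then $L(P_{\mathbf w})=\mathrm{OPT}$.*

**Proof:** Expectations are taken under $P=P_{\mathbf w}$. Let $h_{ij}=(X_i-\mathbb EX_i)(X_j-\mathbb EX_j)$, and let $\phi_e(\mathbf x)$ indicate that $\mathbf x$ uses $e$. Stationarity in $\lambda$ says that $P$ is feasible, so $\mathbb E[h_{ij}\mid X_i]=\mathbb E[h_{ij}\mid X_j]=0$. Differentiating in $\log w_e$ gives
$$f_e=\mathbb E[\phi_e\,\psi],\qquad\text{where }\psi=1-\sum_{ij}\lambda_{ij}h_{ij}.$$
Choose $c_{ij}\ge|\lambda_{ij}|$ with sum one. Then $\psi$ is the sum of the non-negative functions $\psi_{ij}=c_{ij}-\lambda_{ij}h_{ij}$. Since $|h_{ij}|<1$ on the support, $\psi$ is positive there. So every edge used by some assignment has $f_e>0$.

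Let $P'$ be another feasible distribution of $\mathcal S$ with finite likelihood. It is positive on the support, where $\log(P'/P)$ is an affine function of the $\phi_e$. As $\mathbb E\psi=1$,
$$L(P')-L(P)=\mathbb E\Big[\psi\log\frac{P'}{P}\Big]\le\sum_{ij}\mathbb E\Big[\psi_{ij}\log\frac{P'(X_i,X_j)}{P(X_i,X_j)}\Big].$$
The inequality is Jensen's, applied conditionally on $(X_i,X_j)$. Both pair marginals factorize, so the term for $ij$ equals $-c_{ij}\big(\mathrm{KL}(P_i\|P'_i)+\mathrm{KL}(P_j\|P'_j)\big)\le0$, where $P_i$ is the marginal of $X_i$. ∎

## 6 An extension to PSDDs

A PSDD is a deterministic SPN that follows a fixed tree of variables and whose support is the set of models of a propositional theory [14]. The network in Theorem 3 becomes a PSDD, not necessarily compressed, once each categorical choice is replaced by a decision tree on bits. It decides $J$, then $(\Sigma,\Sigma')$, and then splits into $(U,A)$ and $(V,Y)$. All its models with finite likelihood have positive weights, as PSDDs require. So Theorem 3 holds for PSDDs.

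Theorem 5 accepts a PSDD as input. Its output is a sum of two deterministic SPNs, so marginal and conditional queries remain linear-time. The output need not be a PSDD, however, and the remainder may put mass outside the theory. That mass is at most the likelihood price of the constraints plus $\varepsilon$, and it cannot be avoided efficiently in general.

**Proposition 8.**

1. *The remainder returned in Theorem 5(3) has total mass at most $L^*-\mathrm{OPT}+\varepsilon$.*
2. *If the output must vanish outside the support of $\mathcal S$, the conclusion of Theorem 6 holds even when the constrained pairs are disjoint.*

**Proof:** (1) The remainder has mass $1-Z/\gamma\le-\log(Z/\gamma)$. On the other hand,
$$\mathrm{OPT}-\varepsilon\le-\Phi=L(P_{\mathbf w})+\log(Z/\gamma)\le L^*+\log(Z/\gamma).$$

(2) In the proof of Theorem 6, delete isolated vertices and replace $X_v$ by one copy $X_{v,e}$ for each edge $e$ at $v$. Replace the indicator of $X_v=i$ by the product of the corresponding indicators of its copies. For each edge $e=uv$, require $X_{u,e}$ and $X_{v,e}$ to be independent. These pairs are disjoint. On the support of the new network, all copies of a variable agree, so both bounds in that proof apply unchanged. ∎

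## 7 Discussion and Conclusions

The simplest constraint considered by Papantonis and Belle turns a closed-form training problem into an NP-hard one. That hardness depends on insisting that the given network meet the constraint by itself. Once a small branch may supply the missing mass, an entire acyclic system is handled by the unconstrained convex objective (8). Every parameter vector then corresponds to a model that satisfies the constraints exactly, so training can be stopped at any time.

Determinism is needed for the global guarantee, but not for feasibility or convexity. For a general SPN, one can take $f_e$ to be the expected edge counts of an EM step [18]. Each decrease of $\Phi$ then increases $L(\mathcal S_{\mathbf w}/\gamma)$, and each iterate can be completed to a feasible model. We claim no global optimality in that case.

Two cases remain open. Theorem 6 uses unrestricted graphs, and we do not know whether cyclic systems of bounded treewidth admit the guarantee of Theorem 5. Also, the interventional constraints of [19] involve all variables at once. Their scope makes $D$ exponential, so our method does not handle them efficiently.
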